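# Matching Upper and Lower Bounds for Median-of-Means Processes over Bounded Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the expected uniform error of the Median-of-Means (MoM) estimator over any convex, symmetric, uniformly bounded class of functions. The result holds for every distribution, sample size $n$ and number of blocks $K$, up to absolute constants and an additive bias term of order $K/n$. The error is governed by a chaining functional for the square root of the $L^2$ distance and by a localized empirical process at a reduced sample size. We deduce the exact worst-case rate over such classes under every polynomial sup-norm entropy condition. We also characterize the Donsker classes of this type on which MoM keeps the root-$n$ rate when blocks are large, and we find the exact worst-case rate for Lipschitz functions on the square. The upper bound extends to samples with at most $K/4$ outliers.

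**Keywords:** Median-of-Means; empirical process; lower bound; generic chaining; contaminated data

**MSC:** 60E15; 62G35

## 1. Introduction

Many learning procedures estimate a whole family of expectations from one sample, part of which may be corrupted. The Median-of-Means (MoM) method of Ref. [1] splits the sample into $K$ blocks and reports the median of the block averages. More blocks protect against more outliers, so it is important to know what they cost in uniform accuracy.

Ref. [2] studied MoM through binomial tail bounds. Its Section 3.1 treats a bounded Lipschitz ball with sup-norm entropy $O(\xi^{-r})$. The covering argument there, like that of Ref. [3], leads to the rate $n^{-1/(r+2)}$, with $K$ of order $n^{r/(r+2)}$. (We read the last displays of that section with $n$ in place of the covering number, as in Ref. [3].)

Better upper bounds are known. Refs. [4,5] bound the error by the expected supremum of the empirical process plus $\sigma\sqrt{K/n}$, where $\sigma$ is the largest standard deviation in the class. Ref. [6] improved the second term for a single function by normal approximation. Ref. [7] did so for infinite classes, but with a Huber-type estimator in place of the median, and noted that its uniform bounds do not cover the median. Ref. [8] constructed a different estimator by chaining.

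The median behaves differently because the indicators that define it have increments of the size of the *square root* of the $L^2$ distance. This effect is known from central limit theorems for quantile processes (see Ref. [9]). The closest work on it that we know is Ref. [10], which bounds the empirical distribution functions of Gaussian marginals, almost optimally, by Talagrand's $\gamma_1$ functional. Chaining with the square root of a distance also appears in the matching theorems of Ref. [11]. We know of no earlier two-sided bound for the MoM process over a general class.

Section 2 proves such a bound for convex, symmetric, bounded classes, up to an additive term of order $K/n$. Section 3 uses it to show how far the rate of Ref. [2] can be improved, to give a root-$n$ criterion, and to treat Lipschitz functions on the square. Section 4 deals with outliers.

## 2. Two-Sided Bounds for the MoM Process without Outliers

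Let $X_1,\dots,X_n$ be i.i.d. with law $P$, split into $K$ blocks of size $B=n/K$. Let $\mathrm{MoM}_K[f]$ be the median of the block averages of $f$, taking the midpoint of the central pair when $K$ is even. We study
$$D=\sup_{f\in\mathcal F}|\mathrm{MoM}_K[f]-Pf|.$$
Centering does not change $D$, so we assume $Pf=0$. Write $\|\cdot\|$ for the $L^2(P)$ norm. We assume throughout:

**(H)** $\mathcal F$ is convex and symmetric, $|f|\le b$ for all $f\in\mathcal F$, and $\sigma=\sup_{\mathcal F}\|f\|>0$. For measurability, every $f\in\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass.

With $P_N$ the empirical measure of $N$ observations, put
$$\mathcal F(\rho)=\{f\in\mathcal F:\|f\|\le\rho\},\qquad \omega(N,\rho)=\mathbb E\sup_{f\in\mathcal F(\rho)}|P_Nf|.$$

**Definition 1.** *Let $d$ be the $L^2(P)$ distance. With infima over sets $T_j\subset\mathcal F$ such that $|T_j|\le 2^{2^j}$, define*
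$$e_J=\inf\sup_{f\in\mathcal F}d(f,T_J),\qquad \Gamma_J=\inf\sup_{f\in\mathcal F}\sum_{j=0}^J2^{j/2}\sqrt{\sigma\,d(f,T_j)},$$
$$\mathcal R=\min_{J\ge0,\ 2^J\le K}\left\{\frac{\Gamma_J}{\sqrt n}+\frac{e_J+\sigma2^J/K}{\sqrt B}+\omega(2^JB,e_J)\right\}.$$

Allowing $T_j\subset L^2(P)$ changes $e_J$ and $\Gamma_J$ by at most a factor 2. Also $\Gamma_J^2\ge\sigma2^Je_J$. Since $\mathcal F$ contains segments, $e_J>0$ and $e_0\ge\sigma/2$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, under (H), for all $K,B\ge1$ and $x\ge1$,*
$$\mathbb P\left(D>C\Big[\mathcal R+\sigma\sqrt{\frac xn}+\frac{b(K+x)}n\Big]\right)\le2e^{-x},\qquad \mathbb P\Big(D>c\mathcal R-\frac bB\Big)>\frac14.$$
*Consequently,*
$$\mathbb ED+b/B\ \asymp\ \mathcal R+b/B.$$

Informally, only about $2^J$ blocks are close enough to the median to influence it. The last term of $\mathcal R$ is the empirical process on those blocks. The proof uses the following published results.

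**Lemma 1.**

*(a) (Ref. [12], Chapter V.) Let $Y$ be a sum of i.i.d. centered variables bounded by $a$, with variance $v>0$. Then $\sup_t|\mathbb P(Y\le t)-\Phi(t/\sqrt v)|\le a/\sqrt v$. If $a\le1/4$, then also $|\mathbb Ee^{iY}-e^{-v/2}|\le16ave^{-v/3}$.*

*(b) (Talagrand's inequality; Ref. [13], Chapters 11 and 12.) Let $V=\sup_h\sum_{i\le N}h(X_i)$, over a symmetric class of centered functions with $|h|\le a$ and $N\|h\|^2\le v$. Then $\operatorname{Var}V\le v+Ca\,\mathbb EV$, and $\mathbb P(V>2\mathbb EV+C\sqrt{vz}+Caz)\le e^{-z}$ for $z>0$.*

*(c) (Ref. [14].) Let $T\subset\mathbb R^K$ be finite and $\mathfrak b=\mathbb E\max_{t\in T}\sum_k\varepsilon_kt_k$, with independent uniform signs $\varepsilon_k$. Each $t\in T$ can be written as $a_t+a'_t$ with $|a_t'|_1\le C\mathfrak b$, so that there are partitions $\mathcal A_j$ of $T$ with $|\mathcal A_j|\le2^{2^j}$ and*
$$\max_t\sum_{j\ge0}2^{j/2}\max_{s,s'\in\mathcal A_j(t)}|a_s-a_{s'}|_2\le C\mathfrak b.$$
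*Here $\mathcal A_j(t)$ is the cell containing $t$.*

For the rest of this section we rescale so that $\sigma=1$, and put $\beta=b/\sqrt B$. The letters $c,C$ denote absolute constants that may change from line to line. Let
$$Z_k(f)=B^{-1/2}\sum_{i\in\text{block }k}f(X_i),\qquad \Delta=\sqrt B\,D=\sup_{f\in\mathcal F}\operatorname{med}_kZ_k(f).$$
We write $Z$ for a generic block. We split $Z=Z'+Z''$, where $Z'$ is the contribution of the first $\lfloor B/2\rfloor$ observations. Blocks are split only when $\beta$ is small, which forces $B$ to be large because $b\ge1$. Set
$$S(m,\rho)=\mathbb E\sup_{h\in\mathcal F(\rho)}\sum_{k\le m}Z_k(h),\qquad R_J=\frac{\Gamma_J}{\sqrt K}+e_J+\frac{2^J}K+\frac{S(2^J,e_J)}{2^J}.$$
Then $S(m,\rho)=m\sqrt B\,\omega(mB,\rho)$ and $\sqrt B\,\mathcal R=\min_JR_J$.

By Jensen's inequality, $\omega(N,\rho)$ is nonincreasing in $N$ and $N\omega(N,\rho)$ is nondecreasing. Together with the convexity of $\mathcal F$, this gives
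$$\frac{S(m',\rho')}{m'}\le\max\Big(1,\frac m{m'}\Big)\max\Big(1,\frac{\rho'}\rho\Big)\frac{S(m,\rho)}m.\tag{1}$$
Let $g\in\mathcal F$, and let $Y(g)$ be the contribution to $Z(g)$ of at least $B/5$ observations. For intervals $I$ and $y\ge0$, Lemma 1(a) gives
$$\mathbb P(Y(g)\in I)\le\frac{C(|I|+\beta)}{\|g\|},\qquad \Big|\mathbb P(Z(g)>y)-\frac12\Big|\le\frac{y+\beta}{\|g\|}.\tag{2}$$

### 2.1. The Upper Bound

**Proposition 1.** *Let $2^J\le K$, $x\ge1$, $0\le\kappa\le K/4$ and $u=R_J+\beta+\sqrt{x/K}+\kappa/K$. With probability at least $1-2e^{-x}$, for every $f\in\mathcal F$, fewer than $K/2-\kappa$ blocks satisfy $Z_k(f)>C(u+\beta x/K)$.*

**Proof.** Choose sets $T_j$ that attain $\Gamma_J$ within a factor 2, and add to $T_J$ a set that attains $e_J$ within a factor 2. Then $|T_j|\le2^{2^j+1}$. Let $\pi_jf$ be a point of $T_j$ nearest to $f$, so that $(f-\pi_Jf)/2\in\mathcal F(e_J)$. Let $A$ be a large absolute constant and put $w=Au$.

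*Step 1: the case $w>1$.* Bernstein's inequality on $T_J$ and (1) give
$$S(K,1)\le C(\sqrt{K2^J}+\beta2^J)+2S(K,e_J)\le CK(1+u).$$
By Lemma 1(b) and a union bound over all sets $I$ of blocks, with probability at least $1-e^{-x}$,
$$\max_I\sup_f\sum_{k\in I}Z_k(f)\le CK(1+u+\beta x/K).$$
Since $K/2-\kappa\ge K/4$ and $1<Au$, the claim follows. From now on $w\le1$.

*Step 2: the points of $T_J$.* Put
$$v_g=\max(\|g\|,w),\qquad \psi(z)=\min\{1,(z/w-1)_+\},\qquad W_g=v_g\big(\psi(Z(g))-\tfrac12\big).$$
By (2), every interval with $|I|\ge w$ satisfies
$$\mathbb P(Z'(g)\in I),\ \mathbb P(Z''(g)\in I)\le C|I|/v_g.\tag{3}$$

We have $\mathbb EW_g\le-w/10$. For $\|g\|\le w/2$, this follows from Chebyshev's inequality. Otherwise it follows from Lemma 1(a), since $\Phi(t)\ge1/2+t/5$ on $[0,2]$ and $\beta\le w/10$.

Let $U$ be an independent uniform variable on $[w,2w]$, and let $h=f-g$. Then
$$\mathbb E|\psi(Z(f))-\psi(Z(g))|\le\mathbb P\big(|Z(g)-U|\le2|Z'(h)|\big)+\mathbb P\big(|Z(g)-U|\le2|Z''(h)|\big).$$
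In the first term, condition on the first half of the block. By (3), $Z''(g)-U$ has density at most $C/v_g$, so this term is at most $C\|h\|/v_g$. The second term is bounded in the same way. As $|v_f-v_g|\le\|h\|\le2$, we obtain
$$\mathbb E(W_f-W_g)^2\le C\|f-g\|,\qquad |W_g|\le1/2.$$

Let $\overline W_g$ be the average of $W_g-\mathbb EW_g$ over the $K$ blocks, and let $z\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ we have $\max_{T_0}|\overline W_g|\le Cz/\sqrt K$ and, for all $1\le j\le J$ and all $f$,
$$|\overline W_{\pi_jf}-\overline W_{\pi_{j-1}f}|\le Cz\Big(2^{j/2}\sqrt{\|\pi_jf-\pi_{j-1}f\|/K}+2^j/K\Big).$$
Summing over $j$ and integrating in $z$ gives $\mathbb E\max_{T_J}\overline W_g\le Cu$. By the bounded differences inequality, $\max_{T_J}\overline W_g\le Cu\le w/20$ with probability at least $1-e^{-x}$. On this event, with $s_g=Kw/v_g\ge Kw$,
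$$\#\{k:Z_k(g)\ge2w\}\le K/2-s_g/20\qquad(g\in T_J).\tag{4}$$

*Step 3: from $g=\pi_Jf$ to $f$.* Say that block $k$ *crosses* if $Z_k(g)<2w$ and $Z_k(f)>(A+2)w$. For such a block there is $l\ge0$ with
$$(A+2)w-Z_k(g)\in(2^lAw,\,2^{l+1}Aw].\tag{5}$$
Moreover, for $h=(f-g)/2\in\mathcal F(e_J)$, either $Z_k'(h)$ or $Z_k''(h)$ exceeds $2^{l-2}Aw$.

Fix $g$ and $l$, and put $s=\lceil2^{-l/2}s_g/400\rceil$. Fix a set $I$ of $s$ blocks, and let $V=\sup_{h\in\mathcal F(e_J)}\sum_{k\in I}Z'_k(h)$. For $A\ge400$ we have $2^J\le s_g/A\le2^{l/2}s$. Hence (1) gives $\mathbb EV\le S(s,e_J)\le2^lsw$. Since $e_J,\beta\le w$, Lemma 1(b) yields, for large $A$,
$$\mathbb P(V>2^{l-2}Asw)\le e^{-cA2^ls}.$$
Given the first halves, (3) shows that (5) holds for all $k\in I$ with probability at most $(C2^lAw/v_g)^s$. There are at most $(eK/s)^s$ choices of $I$. The probability that both events occur for some $I$ is therefore at most
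$$(CA2^{3l/2})^se^{-cA2^ls}\le\exp(-cA2^{l/2}Kw).$$
The same bound holds with the halves exchanged. Since $u\le1$, we have $Kw\ge\max(2^J,x)$. For large $A$, the sum of these probabilities over $g\in T_J$, $l\ge0$ and both halves is thus at most $e^{-x}$.

Outside these events, the number of crossing blocks is at most $2\sum_l2^{-l/2}s_g/400<s_g/40$ for every $f$. Together with (4), this gives
$$\#\{k:Z_k(f)>(A+2)w\}\le K/2-Kw/40<K/2-\kappa.\qquad\square$$

### 2.2. The Lower Bound

We first need a local limit estimate.

**Lemma 2.** *Let $g,h$ be centered, orthogonal and bounded by $5b$. Suppose that $1/4\le\|g\|\le1$ and $C\beta\le\delta\le1$, where $\delta=\|h\|$. Then*
$$\mathbb P\big(-\delta/8\le Z(g)\le0,\ \delta\le Z(h)\le2\delta\big)\ge c\delta.$$

**Proof.** The vector $V=(Z(g),Z(h))/\delta$ has covariance $\operatorname{diag}(s^2,1)$, where $s=\|g\|/\delta\ge1/4$. Let $G$ be the centered Gaussian vector with this covariance. Put $z=(-1/16,3/2)$ and
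$$k_\lambda(t)=\prod_{i=1}^2\Big(\frac{\sin\lambda(t_i-z_i)}{\lambda(t_i-z_i)}\Big)^4,\qquad \varphi(t)=(1-256|t-z|^2)\,k_\lambda(t).$$
The function $\varphi$ is integrable and its Fourier transform has compact support. It lies below the indicator of the disc $\{|t-z|\le1/16\}$, which is contained in $[-1/8,0]\times[1,2]$.

The density of $G$ is at most $1/s$ everywhere and at least $c/s$ on this disc. Thus $\mathbb E\varphi(G)\ge(c\lambda^{-2}-C\lambda^{-4})/s$ for $\lambda\ge16$. Fix $\lambda$ so large that $\mathbb E\varphi(G)\ge c/s$.

On the support of $\hat\varphi$, the summands of $\theta\cdot V$ are bounded by $C\beta/\delta$. Put $v(\theta)=s^2\theta_1^2+\theta_2^2$. Fourier inversion and Lemma 1(a) give
$$|\mathbb E\varphi(V)-\mathbb E\varphi(G)|\le\frac{C\beta}\delta\int v(\theta)e^{-v(\theta)/3}\,d\theta\le\frac{C\beta}{\delta s}.$$
If $\delta/\beta$ is large enough, then $\mathbb E\varphi(V)\ge c/s\ge c\delta$. $\square$

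The next lemma shows that a function chosen to make a pooled sum large is large on most of the pooled groups.

**Lemma 3.** *There is an absolute constant $L$ with the following property. Take $M$ groups of $B'$ i.i.d. observations, where $B/3\le B'\le B$. Let $Y_k(h)$ be $B^{-1/2}$ times the sum of $h$ over group $k$. If $\mu=S(M,\rho)/M\ge L(\rho+\beta)$, then some $h^*\in\mathcal F(\rho)$, depending only on these observations, satisfies $\mathbb P(Y_k(h^*)<\mu/24)\le0.01$ for each $k$.*

**Proof.** Let $N=MB'$. Since $\omega(N,\rho)\ge\omega(MB,\rho)$, there is a finite symmetric $H\subset\mathcal F(\rho)$ for which $V=\sqrt B\max_HP_Nh$ has mean $\mu'\ge\mu/2$. Let $h^*$ be the first maximizer in a fixed ordering of $H$.

Lemma 1(b) bounds $\operatorname{Var}V$, and symmetrization with contraction bounds $\mathbb E\max_HP_Nh^2$. In both cases the bound is
$$C(\rho^2+\beta\mu')\le C\mu'^2/L.$$
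Given the unordered pooled sample, $h^*$ is fixed and group $k$ is a sample without replacement. So $Y_k(h^*)$ has conditional mean $B'V/B\ge V/3$ and conditional variance at most $\max_HP_Nh^2$. By Chebyshev's inequality, with probability at least $1-C/L$, both $V\ge\mu'/2$ and $|Y_k(h^*)-B'V/B|\le\mu'/12$. Then $Y_k(h^*)\ge\mu'/12\ge\mu/24$. $\square$

**Proposition 2.** *If $y\ge0$ and $\mathbb P(\Delta\le y)\ge3/4$, then $\min_JR_J\le C(y+\beta)$.*

**Proof.** Put $u=y+\beta$, and fix $f_0\in\mathcal F$ with $\|f_0\|\ge1/2$. On the event $\{\Delta\le y\}$,
$$\#\{k:Z_k(f)>y\}\le K/2,\qquad\#\{k:Z_k(f)<-y\}\le K/2\qquad(f\in\mathcal F).\tag{6}$$

*Step 1: $u\ge c/\sqrt K$.* For $f=f_0$, each count in (6) is binomial with parameter within $2u$ of $1/2$. By Pinsker's inequality, its law is within total variation $3u\sqrt K$ of $\operatorname{Bin}(K,1/2)$. So each count exceeds $K/2$ with probability at least $1/4-3u\sqrt K$. These two events are disjoint, whence $1/2-6u\sqrt K\le1/4$.

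*Step 2: large $u$.* Let $u_0$ be a small absolute constant, and suppose that $u>u_0$. For $J=\lfloor\log_2K\rfloor$, taking $T_j=\{0\}$ gives $R_J\le C+2\mu$, where $\mu=S(K,1)/K$. If $\mu\ge L(1+\beta)$, then Lemma 3 and Markov's inequality give $\mathbb P(\Delta\ge\mu/24)\ge0.98$, so that $\mu\le24y$. In either case $R_J\le Cu$. From now on $u\le u_0$.

*Step 3: the chaining functional.* Write $f=f^\perp+\lambda(f)f_0$ with $f^\perp$ orthogonal to $f_0$, so that $|\lambda(f)|\le2$. Then
$$\tilde f=f_0/2+f^\perp/6\in\mathcal F,\qquad\|\tilde f\|\ge1/4.$$
Define
$$\chi_k(f)=\mathbf 1\{Z_k(\tilde f)>y\},\qquad p(f,g)=\mathbb P(\chi_1(f)\ne\chi_1(g)),\qquad d^\perp(f,g)=\|f^\perp-g^\perp\|.$$
We claim that
$$d^\perp(f,g)\le C\big(p(f,g)+u\big).\tag{7}$$
To see this, write $\tilde g=\alpha\tilde f+h$ with $h$ orthogonal to $\tilde f$. Then $|\alpha|\le4$ and $|h|\le5b$, and $\delta=\|h\|\le1$ satisfies
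$$\delta^2=(1-\alpha)^2\|f_0\|^2/4+\|g^\perp-\alpha f^\perp\|^2/36.$$
Hence $d^\perp(f,g)\le\|g^\perp-\alpha f^\perp\|+|1-\alpha|\le10\delta$. This proves (7) when $\delta\le Cu$. Otherwise, apply Lemma 2 to $\tilde f$ and $h$. On its event, $Z(\tilde f)\le0$ and $Z(\tilde g)\ge\delta/2>y$, so $p(f,g)\ge c\delta$. Thus (7) holds.

Let $J_0\ge0$ be the least integer with $2^{J_0}\ge uK$. By Step 1, $2^{J_0}\le CuK$. Consider any $\mathcal N\subset\mathcal F$ with $|\mathcal N|\le2^{2^{J_0}}+1$. By (2), Chernoff's bound and a union bound, with probability at least $3/4$,
$$\#\{k:|Z_k(\tilde f)|\le y\}\le CuK\qquad(f\in\mathcal N).$$
Combining this with (6) and (2), we find that, with probability at least $1/2$,
$$\max_{f\in\mathcal N}\Big|\sum_k\big(\chi_k(f)-\mathbb E\chi_k(f)\big)\Big|\le CuK.$$
This maximum has bounded differences, so its variance is at most $K/4$. By Step 1, its mean is then at most $CuK$. Symmetrization gives
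$$\mathbb E\max_{f\in\mathcal N}\sum_k\varepsilon_k\chi_k(f)\le CuK+\sqrt K\le CuK.$$

Let $H(f,g)=\#\{k:\chi_k(f)\neq\chi_k(g)\}$. By Chernoff's bound again, with probability at least $3/4$, all pairs in $\mathcal N$ satisfy $Kp(f,g)\le2H(f,g)+CuK$. Fix a sample for which this holds and for which the expected maximum over the signs is at most $CuK$. Apply Lemma 1(c) to the vectors $\chi(f)=a_f+a_f'$, $f\in\mathcal N$. Their coordinates are 0 or 1, so
$$H(f,g)\le4|a_f-a_g|_2^2+2|a_f'-a_g'|_1.$$
With (7), this gives $d^\perp(f,g)\le C(|a_f-a_g|_2^2/K+u)$. Since $2^{J_0}\le CuK$, the partitions of Lemma 1(c) satisfy
$$\max_{f\in\mathcal N}\sum_{j\le J_0}2^{j/2}\sqrt{\operatorname{diam}_{d^\perp}\mathcal A_j(f)}\le C_1u\sqrt K,\tag{8}$$
where $C_1$ is absolute.

In particular, the cells of $\mathcal A_{J_0}$ have diameter at most $C_1^2u$. So no set of $2^{2^{J_0}}+1$ points of $\mathcal F$ is $2C_1^2u$-separated in $d^\perp$. We may therefore take $\mathcal N$ to be a maximal separated set, which is a $2C_1^2u$-net of $\mathcal F$.

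For $j\le J_0$, choose one point $t$ in each cell of $\mathcal A_j$. Form all functions $t^\perp+\lambda f_0$, with $\lambda$ in an evenly spaced grid of $2^{2^j}$ points of $[-2,2]$. These at most $2^{2^{j+1}}$ functions serve as $T_{j+1}$, and we take $T_0=\{0\}$. The grid errors contribute at most $C\sum_j2^{j/2}2^{-2^j/2}\le C$. For $J=J_0+1$, (8) and Step 1 now yield
$$\Gamma_J\le Cu\sqrt K,\qquad e_J\le\Gamma_J^2/2^J\le Cu,\qquad uK\le2^J\le CuK\le K.\tag{9}$$

*Step 4: the local term.* Put $\rho=Au$. We choose absolute constants in this order: $Q$ large, $A$ large, and $u_0$ small enough that $(Q+1)\rho\le1$. For a block, define the events
$$E=\{-(Q+1)\rho\le Z(f_0)\le-Q\rho\},\qquad G=\{|Z'(f_0)|\le10\}.$$
Then $\mathbb P(G^c)\le0.01$. By Lemma 1(a), there is an absolute $c_1\in(0,1)$, independent of $Q$ and of large $A$, such that
$$q:=\mathbb P(E\mid\text{first half})\ge\eta:=c_1\rho\quad\text{on }G.$$
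Next, for $Y=Z$ or $Y=Z''$, any interval $I$ of length $\rho$, and any $h\in\mathcal F(\rho)$,
$$\mathbb P\big(Y(f_0)\in I,\ |Y(h)|>Q\rho\big)\le C\rho/Q^2\le\eta/100.\tag{10}$$
Indeed, split the observations in $Y$ into two nearly equal parts. One part must contribute more than $Q\rho/2$ to $|Y(h)|$. Apply Chebyshev's inequality to that part and (2) to the other. The last inequality in (10) determines $Q$.

Now mark blocks independently, using auxiliary randomness. On $G$, mark the block with probability $\mathbf 1_E\,\eta/q$. On $G^c$, mark it with probability $\eta$. Given the first half, the probability of a mark is always $\eta$. So the marks are independent of the first halves, and their number $M$ is $\operatorname{Bin}(K,\eta)$. By Step 1, for large $A$ we have $M\in[\eta K/2,2\eta K]$ with probability at least $0.99$.

Put $L'=\max\{2L,24(2Q+3)\}$. Suppose, for a contradiction, that $S(m,\rho)/m\ge L'\rho$ for every integer $m\in[\eta K/2,2\eta K]$. Condition on marks with $M$ in this range. Let $h^*$ be given by Lemma 3, applied to the first halves of the marked blocks. Call block $k$ a *success* if $Z_k(f_0+h^*)>2y$.

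A marked block is a success unless one of the following occurs:

- $G$ fails;
- $Z'_k(h^*)<(2Q+3)\rho$;
- $G$ holds and $Z''_k(h^*)<-Q\rho$.

Each has probability at most $0.01$. For the second, this is Lemma 3. For the third, condition on all first halves, which fixes $h^*$. The second half then has its original law conditioned on $E$, and (10) applies with $q\ge\eta$. By Markov's inequality, with probability at least $0.7$ there are at least $0.9M$ marked successes.

Given the marks and the marked blocks, $h^*$ is fixed and the unmarked blocks are i.i.d. For a fixed $h\in\mathcal F(\rho)$, (10) gives
$$\mathbb P(Z(f_0+h)>2y,\ \text{marked})\le\mathbb P(E,\ Z(h)>Q\rho)+\eta\,\mathbb P(G^c)\le\eta/20.$$
By (2), each unmarked block is therefore a success with probability at least $1/2-Cu-\eta/20$. With probability at least $0.99$, the number of unmarked successes is at least its mean minus $5\sqrt K$.

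Altogether, with probability at least $0.68$, the number of successes is at least
$$K/2+0.4M-K(Cu+\eta/20)-5\sqrt K\ \ge\ K/2+(0.15c_1A-C)uK.$$
For large $A$ this exceeds $K/2$. Since $(f_0+h^*)/2\in\mathcal F$, this contradicts (6), which has probability at least $3/4$.

Hence $S(m,Au)/m\le Cu$ for some $m\le CuK$. By (1) and (9), $S(2^J,e_J)/2^J\le Cu$, and so $R_J\le Cu$. $\square$

**Proof of Theorem 1.** Proposition 1 with $\kappa=0$ and the best $J$ gives the first inequality. Proposition 2 gives the second. The statement on $\mathbb ED$ follows by integration, because $\mathcal R\ge c\sigma/\sqrt n$. $\square$

**Remark 1.** *Taking $J=\lfloor\log_2K\rfloor$ gives $\mathcal R\le C(\omega(n,\sigma)+\sigma\sqrt{K/n})$. This is the bound of Refs. [4,5], which need only finite variances. For bounded classes, smaller $J$ can improve it by a power of $K$.*

**Remark 2.** *The term $b/B$ cannot be removed from the upper bound. Let $P$ have two atoms, one of mass $1/(4B)$, and let $f\in\mathcal F$ differ by $a$ between them. By Markov's inequality, with probability at least $1/2$ more than half of the blocks miss the rare atom. Then $D\ge a/(4B)$. For the class of multiples $tf$, $|t|\le1$, we have $\mathcal R\le Ca/(B\sqrt K)$.*

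## 3. Applications

### 3.1. Exact Rates under Polynomial Entropy

Ref. [2] assumes $|f|\le M_0$ and
$$\log\mathcal N(\xi,\mathcal F,\|\cdot\|_\infty)\le C_L\xi^{-r}\qquad(\xi>0).\tag{11}$$
Put $\ell=\log(eB)$ and
$$\Psi_r=\begin{cases}n^{-1/2},&0<r<1,\\ n^{-1/2}\log(eK),&r=1,\\ n^{-1/2}K^{(r-1)/(2r+2)},&1<r<2,\\ n^{-1/2}(K^{1/6}\ell^{2/3}+\ell),&r=2,\\ (n\sqrt B)^{-1/(r+1)}+n^{-1/r},&r>2.\end{cases}$$

**Theorem 2.** *Under (H), $|f|\le M_0$ and (11), we have $\mathbb ED\le C(\Psi_r+K/n)$, where $C$ depends only on $r,M_0,C_L$. For each $r>0$ there is a convex, symmetric, bounded class satisfying (11), for some $C_L$, such that $\sup_P\mathbb ED\ge c_r(\Psi_r+K/n)$ for all $K$ and $B$.*

**Proof.** Constants may depend on $r,M_0,C_L$. Let $m=2^J$. Let $\tau$ equal $B^{-1/2}$, $\ell B^{-1/2}$ or $B^{-1/r}$, according as $r<2$, $r=2$ or $r>2$.

By (11), $e_j\le C2^{-j/r}$. Put $\rho=Cm^{-1/r}$, and take a sup-norm $\rho$-net of $\mathcal F(\rho)$ with logarithmic size at most $Cm$. Bernstein's inequality on the net and Dudley's bound on the remainders give
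$$\omega(mB,\rho)\le C\Big(\frac\rho{\sqrt B}+\frac1B+\inf_{0<t\le\rho}\Big\{t+\frac1{\sqrt{mB}}\int_t^\rho\xi^{-r/2}d\xi\Big\}\Big)\le C\Big(m^{-1/r}\tau+\frac1B\Big).$$
Up to a constant factor and the term $1/B$, $\mathcal R$ is therefore at most
$$\min_{m=2^J\le K}\Big\{\frac1{\sqrt n}\sum_{j\le J}2^{j(r-1)/(2r)}+\frac m{K\sqrt B}+m^{-1/r}\tau\Big\}.\tag{12}$$

For $r\le1$, the choice $m\asymp\sqrt K$ gives $\Psi_r$. This is optimal: trivially for $r<1$, and for $r=1$ by treating $m\ge K^{1/4}$ and $m<K^{1/4}$ separately. For $r>1$, the first term is at most a constant times the geometric mean of the other two. Balancing those two, subject to $m\le K$, gives
$$\tau^{r/(r+1)}(K\sqrt B)^{-1/(r+1)}+\tau K^{-1/r}\asymp\Psi_r.\tag{13}$$

For the lower bound, let $H_{j,i}$, $0\le i<2^j$, be the Haar functions on $[0,1)$ with values $0,\pm1$. Take
$$\mathcal F_r=\Big\{f_\theta=\sum_{j\ge0}2^{-j/r}\sum_i\theta_{j,i}H_{j,i}:\ |\theta_{j,i}|\le1\Big\}.$$
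Discarding the levels above $j_1$ and rounding each level $j\le j_1$ to mesh $2^{-2(j_1-j)/r}$ verifies (11).

Let $P$ be uniform, and let the $\theta_{j,i}$ be independent uniform signs. Fix $t\in L^2$, and consider level $j+4$. Each $\theta_{j+4,i}$ differs by at least 1 from the corresponding coefficient of $t$ with probability at least $1/2$. Hoeffding's inequality gives
$$\mathbb P\big(\|f_\theta-t\|<2^{-(j+4)/r}/2\big)\le e^{-2\cdot2^j}.$$
By a union bound, $d(f_\theta,T_j)\ge c2^{-j/r}$ with probability at least $1/2$. Thus $e_J\ge cm^{-1/r}$. Averaging over $\theta$ also gives $\Gamma_J\ge c\sum_{j\le J}2^{j(r-1)/(2r)}$.

Functions that use only levels $j\ge J$ have norm at most $Cm^{-1/r}$. For $2^j\le N$, second and fourth moments give $\mathbb E|P_NH_{j,i}|\ge c(2^jN)^{-1/2}$. By (1),
$$\omega(mB,e_J)\ge\frac c{\sqrt{mB}}\sum_{m\le2^j\le mB}2^{j(1/2-1/r)}\ge cm^{-1/r}\tau.$$
So $\mathcal R$ is at least a constant times (12), and Theorem 1 gives $\mathbb ED+1/B\ge c\Psi_r$. Remark 2, applied to $H_{0,0}$, gives $\sup_P\mathbb ED\ge c/B$. These two bounds prove the claim. $\square$

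**Remark 3.** *Take $K\asymp n^{r/(r+2)}$, as in the covering argument, with $r>1$ and $r\ne2$. The rate $n^{-1/(r+2)}$ then improves to*
$$n^{-\min(2r+1,\ r+3)/((r+1)(r+2))},$$
*and no further. For $r=1$, the rate $n^{-1/3}$ improves to exactly $n^{-1/2}\log n$.*

### 3.2. A Criterion for the Root-$n$ Rate

Let $\Gamma=\sup_J\Gamma_J\in(0,\infty]$.

**Theorem 3.** *If $\mathcal F$ satisfies (H) and is $P$-Donsker, then, with absolute constants,*
$$\sup_K\ \limsup_{B\to\infty}\ \sqrt n\,\mathbb ED\asymp\Gamma.$$

**Proof.** Take $\sigma=1$. By Theorem 1, the upper limit for a given $K$ is at least $c\min_J(\Gamma_J+\sqrt Ke_J)$. Every $e_J$ is positive, so this minimum tends to $\Gamma$ as $K\to\infty$.

Conversely, let $\Gamma<\infty$. Then $e_j\le\Gamma^2/2^j$, so the $L^2$ entropy at scale $\xi$ is at most $C\Gamma^2/\xi$. By Ref. [15], Lemma 2.3.11, $\sqrt N\omega(N,\rho)$ converges to the expected supremum of the limiting Gaussian process over $\mathcal F(\rho)$. Dudley's bound shows that this is at most $C\Gamma\sqrt\rho$. Therefore
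$$\limsup_{B\to\infty}\sqrt n\,\mathcal R\le C\min_{2^J\le K}\Big\{\Gamma+\sqrt Ke_J+\frac{2^J}{\sqrt K}+\Gamma\sqrt{Ke_J/2^J}\Big\}.$$
Choose $2^J\asymp\min(\Gamma\sqrt K,K)$. Since $e_J\le\min(1,\Gamma^2/2^J)$, each term is at most $C\Gamma$. $\square$

For uniform $P$ and $1\le r<2$, the class $\mathcal F_r$ is Donsker but has $\Gamma=\infty$. The empirical mean has a root-$n$ rate on it, while MoM with a growing number of blocks does not.

### 3.3. Lipschitz Functions on the Square

The Lipschitz ball on the square has $r=2$. Its logarithmic factors differ from those of Theorem 2, so the entropy exponent alone does not determine the rate.

**Theorem 4.** *For the class of 1-Lipschitz functions on $[0,1]^2$ and all $K,B\ge1$,*
$$\sup_P\mathbb ED\asymp\frac{K^{1/6}\ell^{1/3}+\ell^{1/2}}{\sqrt n}+\frac Kn,\qquad\ell=\log(eB).$$

**Proof.** We use the following bounds on the Wasserstein distance $W_1$ (Refs. [16,17]). For every $P$ on the unit square, $\mathbb EW_1(P_N,P)\le C\sqrt{\log(1+N)/N}$. For the uniform law, the reverse inequality holds with another constant.

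Let $m=2^J$, $N=mB$ and $q=\lceil\sqrt m\rceil$. Divide the square into $q^2$ equal cells. For every $P$, (11) with $r=2$ gives $e_J\le C/q$ and $\Gamma_J\le Cm^{1/4}$.

For $f\in\mathcal F(C/q)$, let $\bar f$ be its conditional expectation given the cell. These functions lie in a space of dimension at most $q^2$ and have norm at most $C/q$. Hence $\mathbb E\sup|P_N\bar f|\le C/\sqrt N$. Let $N_i$ be the number of observations in cell $i$. Apply the Wasserstein bound within each cell and use the concavity of $t\mapsto\sqrt{t\log(1+t)}$. This gives
$$\mathbb E\sup|P_N(f-\bar f)|\le\frac C{qN}\,\mathbb E\sum_i\sqrt{N_i\log(1+N_i)}\le C\sqrt{\ell/N}.$$
So (12) and (13) apply with $r=2$ and $\tau=\sqrt{\ell/B}$, which proves the upper bound.

By Remark 2, $\sup_P\mathbb ED\ge c/B$. This settles the lower bound when $B$ is bounded. Let $B$ be large and $P$ uniform. The random-sign argument of Theorem 2, applied to disjoint mean-zero Lipschitz bumps on a grid of about $16m$ cells, gives $e_J\ge c/q$.

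In each of the $q^2$ cells, take the concentric square of half the side. On it, choose a mean-zero 1-Lipschitz function that maximizes the sum over the observations in that square. By the Wasserstein lower bound, this sum has expectation at least $c\sqrt{B\ell}/q$. Extend each function to its cell so that it is $C$-Lipschitz, is bounded by $C/q$, and vanishes on the cell boundary. Call the resulting function $f$.

Condition on the $N'$ observations in the inner squares. The others are uniform on the complement, which has area $3/4$. So $N(P_N-P)f$ has conditional mean equal to the sum over the inner squares plus $(\frac43(N-N')-N)Pf$. The last term has expected absolute value at most $C\sqrt N/q\le C\sqrt B$. Thus
$$\mathbb E(P_N-P)f\ge\frac{cq\sqrt{B\ell}-C\sqrt B}N\ge c\sqrt{\ell/N}.$$
By (1), $\omega(mB,e_J)\ge cm^{-1/2}\sqrt{\ell/B}$. Theorem 1 and (13), together with the bound $c/B$, complete the proof. $\square$

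## 4. Concentration of the MoM Process with Outliers

Suppose that an adversary inspects the sample and replaces at most $n_{\mathcal O}$ observations. The values of $f$ at the new points may be arbitrary. Let $D_{\mathcal O}$ be the uniform error computed from the altered sample.

**Theorem 5.** *Assume (H) and $n_{\mathcal O}\le K/4$. For $x\ge1$, with probability at least $1-2e^{-x}$,*
$$D_{\mathcal O}\le C\Big(\mathcal R+\sigma\sqrt{\frac xn}+\frac{b(K+x)}n+\frac{\sigma n_{\mathcal O}}{\sqrt{nK}}\Big).$$

**Proof.** Apply Proposition 1 to the original sample with $\kappa=n_{\mathcal O}$. At most $n_{\mathcal O}$ blocks are altered. So, for every $f$, fewer than $K/2$ blocks exceed the threshold of that proposition, and the median does not exceed it. The symmetry of $\mathcal F$ gives the other side. $\square$

## 5. Conclusions

For every convex, symmetric, bounded class, the expected uniform error of MoM has the order of $\mathcal R$, up to the bias term $bK/n$. This settles how far the entropy bound of Ref. [2] can be improved for such classes. In the worst case, the median starts to cost more than the mean at entropy exponent 1, inside the Donsker range.

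We have not optimized the constants, and we do not claim that the outlier term in Theorem 5 is sharp. A two-sided bound for unbounded or nonconvex classes is not obtained here.
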